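\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\N}{\mathcal N}
\newcommand{\Nco}{\mathcal N_{\mathrm{co}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A limit law for the convex $n$-widths of threshold networks under an
arbitrary input distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-hidden-layer threshold networks on $\R^d$ whose output weights have bounded
absolute sum can be approximated to within $\ep$ in $L_2(P)$ using
$O(\ep^{-2d})$ fixed features. This order is known to be correct when the input
distribution $P$ is uniform on a ball. We ask how the number of features
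depends on $P$. For every $d\ge2$ and every $P$ we show that it is
$(\kappa(P)+o(1))\ep^{-2d}$, where $\kappa(P)$ is an explicit integral
involving the Radon transform of a power of the density of $P$. No smoothness
or tail condition is required, and the singular part of $P$ contributes
nothing. Hence the order $\ep^{-2d}$ is attained if and only if $P$ is not
singular, and the distributions with the largest constant are exactly the
multivariate Cauchy distributions. For distributions giving no mass to
hyperplanes, we also determine when the class of hidden nodes is, up to a
constant factor, a ``convex core'' in the sense of Baxter and Bartlett.
\end{abstract}

\section{Introduction}
Suppose a single set of features is to serve for all the functions computed by
a class of neural networks. Baxter and Bartlett \cite{BB} showed that the
number of features needed is, to within one, the covering number of a ``convex
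core'' of the class, and they bounded this by the covering number of the class
of hidden nodes. For linear threshold nodes their bound is the same for every
input distribution $P$. They left open whether the node class is itself a
core.

Lower bounds for the approximation of network classes by fixed features appear
in \cite{Barron,KS,EW}. The closest result to ours is that of Siegel and Xu
\cite{SX}, who proved that the $L_2$ widths of threshold networks have order
$n^{-1/(2d)}$ for the uniform distribution on a ball in $\R^d$. As far as we
know, the constant has not been determined for $d\ge2$, nor has the set of
distributions for which this order is correct. (The effect of a non-uniform
density on the spectrum of a fixed network kernel is studied in \cite{Basri}.)

Here we ask which input distributions need the most features, and answer by
computing the limit of the normalised widths for every $P$. The answer has the
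same form as Zador's theorem on vector quantisation \cite{GL}, and we borrow
the plan of its proof: treat regular densities, extend by a distribution-free
bound, and show that singular measures are negligible. The last step is the
difficult one. Covering numbers are of no help in detecting singularity, since
those of the node class have the same order for all $P$ that give no mass to
hyperplanes. Instead we show that slowly decaying widths produce a well spread
measure on incident point--hyperplane pairs, and that the marginal of such a
measure must have a density.

Section \ref{defsec} contains the definitions and two simple lemmas. The main
theorem is proved in section \ref{thmsec}, which ends with examples showing
its limits. In section \ref{appsec} we identify the hardest input
distributions and return to the question of whether the node class is a core.

\section{Preliminary definitions}\label{defsec}
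Throughout, $\alpha:=d/(d+1)$ and $C$ denotes a constant depending only on $d$.
Measures are finite Borel measures, $\|\mu\|$ is the total variation norm,
$\mu^k$ is the $k$-fold product, and $\ll$ denotes absolute continuity.

Let $S$ consist of the threshold functions
$s_{\theta,t}(x):=\one[\theta\cdot x>t]$ on $\R^d$, where
$\theta\in\Sph^{d-1}$ and $t\in\R$, together with the constants $0$ and $1$. As
in \cite{BB}, $\co(T)$ is the set of finite sums $\sum\lambda_ig_i$ with
$g_i\in T$ and $\sum|\lambda_i|\le1$, and $\|g-T\|$ is the distance from $g$ to
$T$. For a probability distribution $P$ on $\R^d$, the network class is
$K:=\overline{\co(S)}\subset L_2(P)$. Let $\N(\ep,T)$ be the least number of
closed $\ep$-balls of $L_2(P)$ that cover $T$.

\begin{defn}[\cite{BB}]
The {\em convex $n$-width} of $K$ and its core covering number are
\begin{align*}
c_n(K)&:=\inf_{\phi_1,\dots,\phi_n\in L_2(P)}\ \sup_{g\in K}
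\|g-\co(\{\phi_1,\dots,\phi_n\})\|,\\
\Nco(\ep,K)&:=\min\{\N(\ep,T):\overline{\co(T)}\supseteq K\}.
\end{align*}
A set $T$ attaining the minimum is a {\em convex $\ep$-core} of $K$.
\end{defn}

For a measure $\mu$, set
$$
e_n(\mu):=\inf_{\dim V\le n}\ \sup_{s\in S}\|s-V\|^2_{L_2(\mu)},
$$
where $V$ runs over subspaces of $L_2(\mu)$. Then $c_n(K)^2=e_n(P)$, because
the distance to $V$ is a seminorm and we may take the $\phi_i$ to be $\sqrt n$
times an orthonormal basis of $V$. So $c_n(K)$ is also the Kolmogorov width of
$K$. The proof of theorem 1 of \cite{BB} shows that
\begin{equation}\label{bb}
\begin{aligned}
\Nco(\ep,K)\le n\ &\Longrightarrow\ c_n(K)\le\ep,\\
\sup_{s\in S}\|s-V\|\le\ep\ &\Longrightarrow\ \Nco(\ep,K)\le\dim V+1.
\end{aligned}
\end{equation}

\begin{defn}
The {\em Radon transform} of $f$ is
$Rf(\theta,t):=\int_{\theta\cdot y=t}f(y)\,dy$. If $\rho$ is the density of the
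absolutely continuous part of $\mu$, define
$$
\kappa(\mu):=\frac1{d\,(2\pi^2)^d}\int_{\Sph^{d-1}}\int_\R
\bigl[R(\rho^{d/(d+1)})(\theta,t)\bigr]^{d+1}\,dt\,d\theta .
$$
Here $dy$ and $d\theta$ are unnormalised surface measures.
\end{defn}

The Radon transform is bounded from $L_{(d+1)/d}(\R^d)$ to
$L_{d+1}(\Sph^{d-1}\times\R)$ \cite{OS}. Since
$|a^\alpha-b^\alpha|\le|a-b|^\alpha$, it follows that $\kappa$ is finite and
depends continuously on $\rho\in L_1$. By Fubini's theorem, $\kappa(\mu)=0$ if
and only if $\mu$ is singular.

It is often convenient to identify $x\in\R^d$ with
$(x,1)/|(x,1)|\in\Sph^d$. This preserves null sets, and $S$ becomes the class
of functions $s_w(x):=\one[w\cdot x>0]$, $w\in\Sph^d$. We call a measure on
$\Sph^d$ {\em generic} if it gives no mass to any proper linear subspace of
$\R^{d+1}$. For a measure on $\R^d$ this means that it gives no mass to any
affine hyperplane.

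\begin{lem}\label{net}
For every $d\ge1$, every measure $\mu$ on $\Sph^d$ and every $n\ge1$ there is a
Borel map $\varphi\colon\Sph^d\to\Sph^d$ taking at most $n$ values such that,
for all $w$,
$$
|w-\varphi(w)|\le Cn^{-1/d},\qquad
\mu\{s_w\ne s_{\varphi(w)}\}\le C\|\mu\|n^{-1/d}.
$$
In particular, $e_n(\mu)\le C\|\mu\|n^{-1/d}$.
\end{lem}
\begin{proof}
Haussler \cite{Haussler} proved that a class of VC dimension at most $d$
contains at most $e(d+1)(2e/\delta)^d$ functions that pairwise disagree with
probability greater than $\delta$, under any distribution. Now $S$ is the union
of the $2(d+1)$ classes $\{s_w:\pm w_i>0\}$. Each is obtained by thresholding a
$d$-dimensional affine space of functions, and so has VC dimension at most $d$.
We may assume $\|\mu\|=1$. Apply the bound to the average of $\mu$ and the
uniform distribution on $\Sph^d$, and let $\varphi(w)$ index the first nearest
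element of a maximal packing with $\delta=Cn^{-1/d}$. Under the uniform
distribution $s_w$ and $s_{w'}$ disagree with probability $\angle(w,w')/\pi$,
so both inequalities follow.
\end{proof}

Let $\Lambda^+(\mu)$ and $\Lambda^-(\mu)$ be the upper and lower limits of
$(n\,e_n(\mu)^d)^{1/(d+1)}$ as $n\to\infty$.

\begin{lem}\label{stab}
For measures $\mu,\mu'$ on $\R^d$, $d\ge2$,
\begin{enumerate}
\item $\Lambda^\pm(\mu)\le\Lambda^\pm(\mu+\mu')\le\Lambda^\pm(\mu)+\Lambda^+(\mu')$,
\item $|\Lambda^\pm(\mu)-\Lambda^\pm(\mu')|\le C\|\mu-\mu'\|^\alpha$,
\item $\Lambda^+(\mu)=0$ if $\mu$ is carried by countably many hyperplanes.
\end{enumerate}
\end{lem}
\begin{proof}
Clearly $e_n(\mu)$ increases with $\mu$. The map $g\mapsto(g,g)$ embeds
$L_2(\mu+\mu')$ isometrically in $L_2(\mu)\oplus L_2(\mu')$. Projecting a
subspace $V\oplus V'$ onto its image gives
$e_{n+m}(\mu+\mu')\le e_n(\mu)+e_m(\mu')$. So if $n\,e_n(\mu)^d\le a^{d+1}$ and
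$m\,e_m(\mu')^d\le b^{d+1}$, with $m=\lceil nb/a\rceil$, then
$$
(n+m)\,e_{n+m}(\mu+\mu')^d\le(n+m)(a+b)^da/n=(a+b)^{d+1}+O(1/n).
$$
The numbers $n+m$ have bounded gaps and $e_n$ decreases in $n$, which proves
the first claim. The second follows because $\mu\le\mu'+|\mu-\mu'|$ and, by
lemma \ref{net}, $\Lambda^+(|\mu-\mu'|)\le C\|\mu-\mu'\|^\alpha$. For a measure
on one hyperplane, lemma \ref{net} in dimension $d-1$ gives $\Lambda^+=0$. The
first two claims extend this to countably many hyperplanes.
\end{proof}

\section{Results}\label{thmsec}
\begin{thm}\label{main}
For every $d\ge2$ and every probability distribution $P$ on $\R^d$,
$$
\lim_{n\to\infty}n\,c_n(K)^{2d}=\lim_{\ep\to0}\ep^{2d}\Nco(\ep,K)=\kappa(P).
$$
In particular, $c_n(K)=o(n^{-1/(2d)})$ if $P$ is singular with respect to
Lebesgue measure, and $c_n(K)=\Theta(n^{-1/(2d)})$ otherwise.
\end{thm}

By \eqref{bb}, the second limit follows from the first. So we have to show that
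$\Lambda^\pm(P)^{d+1}=\kappa(P)$. The proof has three parts: an upper bound for
smooth densities, a matching lower bound, and an upper bound for singular
measures.

\subsection{Smooth densities}
Let $\mu$ have density $\rho=\psi^{2(d+1)}$, where $\psi\ge0$ is smooth,
compactly supported and not identically zero. Then $\sqrt\rho$ and
$f:=\rho^\alpha$ are smooth. Put $J:=\iint(Rf)^{d+1}\,dt\,d\theta$.

\medskip\noindent{\em Part 1: $\Lambda^+(\mu)^{d+1}\le\kappa(\mu)$.}
We approximate each threshold by a band-limited function, with a bandwidth
that depends on position and direction. Fix $\eta>0$ and set
$$
r(x,\theta):=\rho(x)^{1/(d+1)}\,Rf(\theta,\theta\cdot x)+\eta .
$$
This function is uniformly continuous and even in $\theta$. It is chosen so
that
\begin{equation}\label{equal}
\int_{\theta\cdot y=t}\frac{\rho(y)}{r(y,\theta)}\,dy\le1
\qquad\text{for all }\theta,t.
\end{equation}
Let $D$ be a cube containing the support of $\rho$. Divide it into cubes $A$ so
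small that $r_A(\theta):=\sup_{y\in A}r(y,\theta)\le(1+\eta)r(x,\theta)$ for all
$x\in A$ and all $\theta$. Define
$$
h(u):=\frac12+\frac1\pi\int_0^u\frac{\sin v}v\,dv,\qquad
E(u):=(\one[u>0]-h(u))^2 .
$$
The function $h$ is bounded and has spectrum in $[-1,1]$. The function $E$ is
continuous and $O(u^{-2})$ at infinity, and Plancherel's theorem gives
$\int E=\frac1{2\pi}\int_{|\xi|>1}\xi^{-2}d\xi=1/\pi$. Let
$E_\eta(u):=\max_{1\le a\le1+\eta}E(au)$, so that $\int E_\eta\to1/\pi$ as
$\eta\to0$.

For large $b$, approximate $s_{\theta,t}$ on $A$ by
$g_A(x):=h(b\,r_A(\theta)(\theta\cdot x-t))$. Substituting $x=y+u\theta/b$, we
get
$$
b\sum_A\int_A(s_{\theta,t}-g_A)^2\,d\mu\le
\int_\R\int_{\theta\cdot y=t}\rho\bigl(y+\tfrac ub\theta\bigr)\,
E_\eta\Bigl(u\,r\bigl(y+\tfrac ub\theta,\theta\bigr)\Bigr)\,dy\,du .
$$
The inner integral is $O(1/(1+u^2))$ uniformly in $b,\theta,t$, since
$r\ge\eta$. By uniform continuity, as $b\to\infty$ the right side converges
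uniformly in $\theta,t$ to $\int E_\eta$ times the left side of \eqref{equal}.
So the squared error is at most $(\int E_\eta+o(1))/b$ for every element of
$S$.

It remains to approximate the functions $g_A$ from a finite-dimensional space.
The spectrum of $g_A$ lies in $b\Omega_A$, where
$$
\Omega_A:=\{\tau\theta:\theta\in\Sph^{d-1},\ 0\le\tau\le r_A(\theta)\}
$$
is compact and symmetric, with volume $\frac1d\int r_A^d\,d\theta$. Let $\zeta$
be smooth, equal to $1$ on $A$, and supported inside the concentric cube $A'$
of volume $(1+\eta)|A|$. If $\Delta:=\dist(\xi,b\Omega_A)\ge1$, then
$|\widehat{\zeta g_A}(\xi)|=O(\Delta^{-M})$ for every $M$, uniformly in
$b,\theta,t$. Indeed, $\zeta$ is the sum of a Schwartz function with spectrum
in the ball of radius $\Delta/2$, which contributes nothing, and a function of
$L_1$ norm $O(\Delta^{-M})$.

Expand $\zeta g_A$ in a Fourier series on $A'$, and keep the frequencies within
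distance $\sqrt b$ of $b\Omega_A$. This changes $g_A$ on $A$ by $O(1/b)$
uniformly, which is negligible. The number of terms kept is at most
$(1+o(1))|A'||\Omega_A|(b/2\pi)^d$. Summing over $A$, and choosing $b$ so that
the total is just below $n$, we obtain
$$
\Lambda^+(\mu)^{d+1}\le\frac{(1+\eta)^{d+1}}{d(2\pi)^d}
\Bigl(\int E_\eta\Bigr)^d\int_{\Sph^{d-1}}\int_Dr(x,\theta)^d\,dx\,d\theta .
$$
As $\eta\to0$ the double integral tends to
$\iint f(x)Rf(\theta,\theta\cdot x)^d\,dx\,d\theta=J$, so the right side tends
to $\kappa(\mu)$.

\medskip\noindent{\em Part 2: $\Lambda^-(\mu)^{d+1}\ge\kappa(\mu)$.}
Choose $(\theta,t)$ at random with the smooth, compactly supported density
$q:=(Rf)^{d+1}/J$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
the operator $\mathbb E[s_{\theta,t}\otimes s_{\theta,t}]$ on $L_2(\mu)$.
Bounding the supremum over $S$ below by the average, as in \cite{Ismagilov},
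gives $e_n(\mu)\ge\sum_{j>n}\lambda_j$.

The non-zero $\lambda_j$ are those of the operator on $L_2(\R^d)$ with kernel
$\sqrt{\rho(x)}\,k(x,y)\sqrt{\rho(y)}$, where
$$
k(x,y):=\int_{\Sph^{d-1}}\int_{-\infty}^{\min(\theta\cdot x,\,\theta\cdot y)}
q(\theta,t)\,dt\,d\theta .
$$
Let $a(x,y,\theta):=\int_0^1q(\theta,\theta\cdot(x+\tau(y-x)))\,d\tau$, which is
smooth and even in $\theta$. Let $\chi$ be smooth, zero near $0$ and equal to
$1$ on $[1,\infty)$. Write $\equiv$ for equality up to a smooth function.
Differentiating twice shows that
$-\frac12|u|\equiv\frac1{2\pi}\int_\R e^{i\tau u}\chi(|\tau|)\tau^{-2}d\tau$.
Hence
\begin{align*}
k(x,y)&=\frac{k(x,x)+k(y,y)}2
-\frac12\int_{\Sph^{d-1}}|\theta\cdot(x-y)|\,a(x,y,\theta)\,d\theta\\
&\equiv\frac1\pi\int_{\R^d}e^{i\xi\cdot(x-y)}\chi(|\xi|)\,|\xi|^{-d-1}
a(x,y,\xi/|\xi|)\,d\xi .
\end{align*}
So our operator is a classical pseudodifferential operator of order $-(d+1)$,
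whose principal symbol at a unit vector $\theta$ is
$\sigma(x,\theta)=\pi^{-1}(2\pi)^d\rho(x)\,q(\theta,\theta\cdot x)$. Its kernel
is compactly supported, so we may regard it as acting on a large torus.

The theorem of Birman and Solomyak (\cite{BS}; see also \cite{Ponge}, formula
(1.6)) states that a non-negative classical operator of order $-m<0$ on a
closed $d$-manifold has $\lim_j j^{m/d}\lambda_j=\beta^{m/d}$, where
$\beta=d^{-1}(2\pi)^{-d}\iint\sigma^{d/m}\,dx\,d\theta$. In our case $m=d+1$ and
$$
\iint\bigl(\rho(x)q(\theta,\theta\cdot x)\bigr)^\alpha dx\,d\theta
=\iint q^\alpha Rf\,dt\,d\theta=J^{1/(d+1)} .
$$
Thus $\sum_{j>n}\lambda_j\sim d\beta^{(d+1)/d}n^{-1/d}$, and
$\Lambda^-(\mu)^{d+1}\ge d^d\beta^{d+1}=J/(d(2\pi^2)^d)=\kappa(\mu)$.

\subsection{Measures on incident pairs}
To treat singular distributions we need three lemmas. From now on $d\ge2$.

\begin{defn}
A measure $\nu$ on a product of two spaces is {\em spread} if there are
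measures $P,Q$ on the factors such that
\begin{equation}\label{spread}
\nu(A\times B)\le(P(A)Q(B))^\alpha\qquad\text{for all Borel sets }A,B.
\end{equation}
\end{defn}

Finite sums and multiples of spread measures are spread, as are their images
under maps of the separate factors. The marginals of $\nu$ are absolutely
continuous with respect to $P$ and $Q$. By restricting $P$ and $Q$ we can
arrange that they have the same null sets as the marginals.

Let $G_k$ be the set of $k$-dimensional subspaces of $\R^{d+1}$, each
identified with its projection matrix.

\begin{lem}\label{indep}
Let $1\le k\le d$, and let $\nu$ be a spread measure on $\Sph^d\times G_k$ that
is carried by $\{(x,F):x\in F\}$ and has a generic first marginal.
\begin{enumerate}
\item If $k<d$ then $\nu=0$.
\item If $k=d$ and $\nu$ is the law of $(X,F)$, then the joint law of $d$
copies of $X$ that are conditionally independent given $F$ is absolutely
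continuous with respect to the law of $d$ independent copies.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $k$. Take $P,Q$ in \eqref{spread} with the same null sets
as the marginals, and add the second marginal to $Q$. Then $P$ is generic, and
$Q$ has no atoms, because an atom $F$ would have $P(F)>0$. Write
$\nu(A\times B)=\int_B\nu_F(A)\,dQ(F)$, where $\|\nu_F\|\le1$, and set
$\sigma:=\int\nu_F^k\,dQ(F)$. We must show that $\sigma=0$ if $k<d$, and that
$\sigma\ll P^d$ if $k=d$.

First we check that $\sigma$ is carried by linearly independent tuples. If not,
then for some $1\le j<k$ the measure $\int\nu_F^{j+1}dQ$ gives positive mass to
the set on which $x_1,\dots,x_j$ are independent and $x_{j+1}$ lies in their
span $F'$. Restrict it to this set, and let $\nu'\ne0$ be its image under
$(x_{j+1},F')$. For $B\subseteq G_j$ put $g(F):=\nu_F^j\{F'\in B\}\in[0,1]$. By
\eqref{spread} and Jensen's inequality,
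\begin{align*}
\nu'(A\times B)\le\int\nu_F(A)g(F)\,dQ
&\le\int_0^1\bigl(P(A)Q\{g>t\}\bigr)^\alpha dt\\
&\le\Bigl(P(A)\int g\,dQ\Bigr)^\alpha .
\end{align*}
As a function of $B$, $\int g\,dQ$ is a finite measure. So $\nu'$ is spread,
with a generic first marginal, contrary to the induction hypothesis.

Now partition $G_k$ into cells $B$ using the dyadic cubes of side $2^{-m}$ in
the space of matrices, and ignore the cells with $Q(B)=0$. Let $f_B$ be the
density of $\nu(\cdot\times B)/Q(B)$ with respect to $P$, and set
$$
\sigma_m:=\sum_BQ(B)\,(f_BP)^k .
$$
For continuous $g$, the averages of $F\mapsto\int g\,d\nu_F$ over the cells
converge boundedly and $Q$-almost everywhere, by martingale convergence.
Testing against products of continuous functions shows that $\sigma_m\to\sigma$
weakly.

Fix $M>0$, and let $A_B:=\{f_B>MQ(B)^{-1/d}\}$ and $z:=P(A_B)Q(B)$. Then
$$
MQ(B)^{-1/d}z\le\nu(A_B\times B)\le z^\alpha,
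$$
which gives $\nu(A_B\times B)\le M^{-d}Q(B)$. So setting each $f_B$ to zero on
$A_B$ removes at most $kM^{-d}\|Q\|$ from the mass of $\sigma_m$.

Let $O_\gamma$ be the open set of tuples $(x_1,\dots,x_k)$ whose least singular
value exceeds $\gamma>0$. We may take $f_B$ to vanish at distance more than
$C2^{-m}$ from a fixed $F\in B$. If a tuple in $O_\gamma$ has
$\prod_if_B(x_i)\ne0$, then $F$ is within $C2^{-m}/\gamma$ of its span. The
number of such cells $B$ is at most some $C_\gamma$ independent of $m$. Hence,
for open $O\subseteq O_\gamma$,
$$
\sigma(O)\le\liminf_m\sigma_m(O)\le kM^{-d}\|Q\|
+C_\gamma M^kP^k(O)\,\limsup_m\max_BQ(B)^{1-k/d}.
$$
If $k<d$ the last factor is zero, because $Q$ has no atoms. Letting
$M\to\infty$ and then $\gamma\to0$ gives $\sigma=0$. If $k=d$ and $P^d(Z)=0$,
outer regularity gives $\sigma(Z\cap O_\gamma)\le dM^{-d}\|Q\|$, and the same
limits give $\sigma(Z)=0$.
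\end{proof}

The next lemma is essentially due to Host, who used its analogue on the circle
in his work on pairwise independent joinings \cite{Host}. We include a proof of
the form we need.

\begin{lem}\label{host}
Let $U_1,U_2,U_3$ be real random variables with $U_1+U_2+U_3=0$. Suppose the
joint law of each pair is absolutely continuous with respect to a product of
two atomless measures. Then each $U_i$ has a Lebesgue density.
\end{lem}
\begin{proof}
Write $U=U_1$ and $V=U_2$. Adding the given measures and their reflections, we
get an atomless $\mu$ such that the laws of $(U,V)$, $(U,U+V)$ and $(V,U+V)$
are all $\ll\mu^2$. Suppose $V$ has no density. Conditioning on an event of
positive probability preserves the hypothesis, so we may assume that the law of
$V$ is singular.

Let $\tau_u$ be the law of $V$ given $U=u$, and let $T_t$ denote translation by
$t$. For almost every $u$, the measure $\tau_u$ is singular, and both $\tau_u$
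and $T_u\tau_u$ belong to the separable space $L_1(\mu)$. So there is a Borel
set $E$ of such $u$, with $\Pr(U\in E)>0$, on which each of them varies by at
most $1/12$ in norm. Fix $u_0\in E$, and set
$$
\tau:=\tau_{u_0},\qquad N(t):=\|T_t\tau-\tau\| .
$$
The function $N$ is even, subadditive and lower semicontinuous. By the triangle
inequality, $E-E$ lies in the closed set $H:=\{N\le1/4\}$.

Let $F_0:=\{v:\mu(v+E)>0\}$. The set $\{(v,z):v\notin F_0,\ z\in v+E\}$ is
$\mu^2$-null, so $\Pr(U\in E,\ V\notin F_0)=0$. Thus $\tau_u(F_0)=1$ for some
$u\in E$, and $\tau(F_0)\ge11/12$. A maximal disjoint family of translates
$v_j+E$ with $v_j\in F_0$ is countable, and by maximality
$F_0\subseteq\bigcup_j(v_j+H)$. So there are finitely many disjoint compact
sets $F_j\subseteq v_j+H$, $j\ge1$, whose union $F$ has $\tau(F)>3/4$. Let
$\delta>0$ be smaller than all the distances between these sets.

If $|t|\le\delta$ and $N(t)\le1$, then $\tau(F+t)>1/4$, so $F+t$ meets $F$. This
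forces $t\in F_j-F_j$ for some $j$. We have shown that
\begin{equation}\label{gap}
|t|\le\delta,\ N(t)\le1\quad\Longrightarrow\quad N(t)\le1/2 .
\end{equation}
Since $E$ is uncountable, $H$ has arbitrarily small non-zero elements $t$.
Induction using \eqref{gap} gives $N(jt)\le1/2$ for all integers $j$ with
$|jt|\le\delta$. By semicontinuity, $N\le1/2$ on $[-\delta,\delta]$. So $\tau$
is within $1/2$ of the absolutely continuous measure
$(2\delta)^{-1}\int_{-\delta}^\delta T_t\tau\,dt$. This is impossible for a
singular probability measure.
\end{proof}

We now combine the two lemmas. The idea of extracting an additive relation from
a rich incidence structure is familiar from finite configurations (see
\cite{ES}). Here the relation is supplied by Ceva's theorem.

\begin{lem}\label{rigid}
Let $\nu$ be a spread measure on $\Sph^d\times\Sph^d$ carried by
$I:=\{(x,w):x\cdot w=0\}$. If the first marginal of $\nu$ is generic, then it
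is absolutely continuous with respect to surface measure.
\end{lem}
\begin{proof}
We may assume that $\nu$ is invariant under a change of sign in either
variable, and that it is the law of a pair $(X,W)$. Let $P$ and $Q$ now denote
its marginals.

By lemma \ref{indep} with $F=W^\perp$, the law of $d$ copies of $X$ that are
conditionally independent given $W$ is $\ll P^d$. As $P$ is generic, these
copies almost surely span $W^\perp$, and their span almost surely misses any
given unit vector. So $Q$ is generic. We can therefore apply lemma \ref{indep}
with the variables exchanged: the law of $d$ copies of $W$ that are
conditionally independent given $X$ is $\ll Q^d$.

Draw $X$, and then draw conditionally independent copies $W_1,\dots,W_{d+1}$ of
$W$ given $X$. Then, independently for each $i$, draw a tuple $Y_i$ of $d-1$
independent points from the law of $X$ given $W=W_i$. The law of $(X,Y_i)$ is
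$\ll P^d$. So almost surely the span $\lin Y_i$ has dimension $d-1$ and does
not contain $X$, and $W_i$ lies on the great circle
$L_i:=\Sph^d\cap Y_i^\perp$. Let $\omega_i$ be the law of $W_i$ given $Y_i$,
and write $Y=(Y_1,\dots,Y_{d+1})$. The following hold almost surely.
\begin{enumerate}
\item[(a)] Given $X$ and all $(W_j,Y_j)$ with $j\ne i$, the law of $Y_i$ is
$\ll P^{d-1}$.
\item[(b)] The measure $\omega_i$ has no atoms.
\item[(c)] For each $j$, the law of $(W_i)_{i\ne j}$ given $Y$ is
$\ll\prod_{i\ne j}\omega_i$.
\end{enumerate}
For (a), note that this is just the law of $Y_i$ given $X$. For (b), the law of
$X$ given $Y_i$ is $\ll P$, so $\omega_i\{w\}\le\Pr(X\cdot w=0\mid Y_i)=0$ for
all $w$. For (c), recall that $(W_i)_{i\ne j}$ has law $\ll Q^d$. Together with
(a), this shows that the law of $((W_i,Y_i)_{i\ne j},Y_j)$ is absolutely
continuous with respect to the product of the laws of the pairs $(W_i,Y_i)$ and
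$P^{d-1}$. Now condition on $Y$.

Let $\mathcal G:=(Y,W_4,\dots,W_{d+1})$ and $H:=\{W_4,\dots,W_{d+1}\}^\perp$.
(When $d=2$ this means $\mathcal G=Y$ and $H=\R^3$.) The space $H$ has
dimension $3$ and contains $X$. Under $P^{d-1}$, the span of $d-1$ points
almost surely meets a given two-dimensional subspace only at $0$. So (a) shows
that for $i=1,2,3$ the space $H\cap\lin Y_i$ is a line, spanned by a
$\mathcal G$-measurable unit vector $p_i$, and that any three of
$X,p_1,p_2,p_3$ are linearly independent. Write $X=a_1p_1+a_2p_2+a_3p_3$. All
the $a_i$ are non-zero, and the variables
$$
U_1:=\log|a_2/a_3|,\qquad U_2:=\log|a_3/a_1|,\qquad U_3:=\log|a_1/a_2|
$$
sum to zero.

Since $W_1$ is orthogonal to $X$ and $p_1$, we have
$$
U_1=\log\left|\frac{W_1\cdot p_3}{W_1\cdot p_2}\right| .
$$
Here $w\mapsto(w\cdot p_2,w\cdot p_3)$ is an isomorphism from $Y_1^\perp$ to
$\R^2$, because $Y_1,p_2,p_3$ span $\R^{d+1}$. Thus, given $\mathcal G$, the
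variable $U_1$ is a function of $W_1$. This function is defined on $L_1$ minus
four points, and maps each of the four arcs diffeomorphically onto $\R$. The
same holds for $U_2$ and $U_3$.

By (c), any two variables $W_i,W_j$ among $W_1,W_2,W_3$ have law
$\ll\omega_i\times\omega_j$ given $\mathcal G$. In view of (b), lemma
\ref{host} applies to the conditional law of $(U_1,U_2,U_3)$. So $W_1$ has a
density on $L_1$ given $\mathcal G$, and hence also given $Y_1$. The pairs
$(W_i,Y_i)$ are identically distributed, so every $\omega_i$ has a density. By
(c) again, $(W_1,\dots,W_d)$ has a density on $L_1\times\dots\times L_d$ given
$Y$.

Finally, fix $Y$. For $x$ outside the spaces $\lin Y_i$, the set
$x^\perp\cap L_i$ is a pair of antipodal points depending smoothly on $x$. This
defines a smooth map from an open subset of $\Sph^d$ to the $d$-dimensional
manifold $\prod_{i\le d}(L_i/\pm)$, which sends $X$ to
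$(\pm W_1,\dots,\pm W_d)$. Such a map takes null sets to null sets. So
$\Pr(X\in Z\mid Y)=0$ for every null set $Z\subset\Sph^d$.
\end{proof}

\subsection{Singular distributions}
We use lemma \ref{rigid} in the following form.

\begin{lem}\label{cover}
Let $P,Q$ be measures on $\Sph^d$, with $P$ generic and singular, and let $\nu$
be any measure carried by $I$. For every $\eta>0$ there is a finite union
$U=\bigcup_{i=1}^lA_i\times B_i$ of open rectangles, with $Q(\partial B_i)=0$,
such that
$$
\sum_{i=1}^l(P(A_i)Q(B_i))^\alpha<\eta,\qquad\nu(U^c)<\eta .
$$
\end{lem}
\begin{proof}
Take a countable base of open sets in $\Sph^d$ that is closed under finite
unions and whose members have $Q$-null boundaries. List the rectangles
$A\times B$ with sides in this base, and fix $M>\|\nu\|/\eta$. Go through the
list, selecting a rectangle whenever the part of it not covered by earlier
selections has $\nu$-measure greater than $M(P(A)Q(B))^\alpha$. The selected
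rectangles satisfy $\sum(P(A)Q(B))^\alpha\le\|\nu\|/M<\eta$.

Let $\nu'$ be the restriction of $\nu$ to the complement of their union. Then
$\nu'(A\times B)\le M(P(A)Q(B))^\alpha$ for every rectangle in the list. This
extends to all open $A,B$ by increasing unions, and to Borel $A,B$ by outer
regularity. So $\nu'$ is spread, and its first marginal, being $\ll P$, is
generic and singular. By lemma \ref{rigid}, $\nu'=0$. Finitely many of the
selected rectangles therefore suffice.
\end{proof}

\noindent{\em Part 3: $\Lambda^+(P)=0$ if $P$ is a generic singular
distribution.}
Suppose not. Then there is $c>0$ such that $e_{6n}(P)\ge4cn^{-1/d}$ for
infinitely many $n$. We claim that for each such $n$ there is a distribution
$Q_n$ on $\Sph^d$ with
\begin{equation}\label{hard}
\int\|s_w-V\|^2\,dQ_n(w)\ge cn^{-1/d}\qquad\text{whenever }\dim V\le3n .
\end{equation}
As $S$ is totally bounded, it has a finite subset $S_0$ whose squared
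Kolmogorov $6n$-width is at least $2cn^{-1/d}$. Consider the compact convex set
of self-adjoint operators $T$ on $\lin S_0$ with $0\le T\le1$ and
$\operatorname{tr}T\le3n$. The spectral projection $\Pi$ of $T$ for $[1/2,1]$
has rank at most $6n$ and satisfies $1-\Pi\le2(1-T)$. Hence
$\max_{s\in S_0}\langle(1-T)s,s\rangle\ge cn^{-1/d}$. By the minimax theorem,
one distribution on $S_0$ achieves this bound on average for all $T$. Taking
$T$ to be the compression to $\lin S_0$ of the projection onto $V$ gives
\eqref{hard}.

Let $\varphi_0$ be the map of lemma \ref{net} for $P$ and $n$. (We suppress the
dependence of such maps on $n$.) The measure
$$
d\nu_n(x,w):=n^{1/d}\,\one[s_w(x)\ne s_{\varphi_0(w)}(x)]\,dP(x)\,dQ_n(w)
$$
records where the corresponding approximation makes its errors. It has mass at
most $C$ and is carried by $\{|x\cdot w|\le Cn^{-1/d}\}$. Pass to a subsequence
along which $Q_n\to Q$ and $\nu_n\to\nu$ weakly. Then $\nu$ is carried by $I$.

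Fix $0<\eta<1$ and take $U$ from lemma \ref{cover}. Almost all the error lies
in $U$, and we reduce it by giving each rectangle its own features. Choose
numbers $m_i>P(A_i)Q(B_i)$ with $\sum_im_i^\alpha<\eta$. For large $n$ set
$n_i:=\lfloor m_i^\alpha n\rfloor$, and let $\varphi_i$ be the map of lemma
\ref{net} for $n_i$ and the restriction of $P$ to $A_i$.

For $1\le i\le l$, let $D_i(w)$ be the set of $x$ for which $A_i\times B_i$ is
the first rectangle containing $(x,w)$. Let $D_0(w):=\{x:(x,w)\notin U\}$. Let
$V$ be spanned by the functions
$$
s_{\varphi_0(w)}\quad\text{and}\quad
s_{\varphi_i(w)}\one_{D_i(\varphi_i(w))}\qquad(w\in\Sph^d,\ 0\le i\le l).
$$
Then $\dim V\le2n+\sum_{i\ge1}n_i\le3n$.

Let $Z_n$ be the set of $w$ such that some $B_j$ contains exactly one of $w$
and $\varphi_i(w)$, for some $0\le i\le l$. All the maps $\varphi_i$ tend
uniformly to the identity as $n\to\infty$. So $Z_n$ eventually lies in any
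given closed neighbourhood of $\bigcup_j\partial B_j$, and $Q_n(Z_n)\to0$.

For $w\in Z_n$ we approximate $s_w$ by $s_{\varphi_0(w)}$. For $w\notin Z_n$ we
have $D_i(\varphi_i(w))=D_i(w)$ for every $i$, so we can approximate $s_w$ by
$\sum_{i=0}^ls_{\varphi_i(w)}\one_{D_i(w)}\in V$. The sets $D_i(w)$ partition
$\Sph^d$. For $i\ge1$, the set $D_i(w)$ lies in $A_i$, and it is empty unless
$w\in B_i$. Therefore
\begin{multline*}
n^{1/d}\int\|s_w-V\|^2\,dQ_n(w)\\
\le CQ_n(Z_n)+\nu_n(U^c)+C\sum_{i=1}^lP(A_i)Q_n(B_i)(n/n_i)^{1/d}.
\end{multline*}
The set $U^c$ is closed, $Q_n(B_i)\to Q(B_i)$, and $1-\alpha/d=\alpha$. So the
upper limit of the right side is at most
$\eta+C\sum_im_i^\alpha\le(1+C)\eta$. For small $\eta$ this contradicts
\eqref{hard}.

\begin{proof}[Proof of theorem \ref{main}]
Write $P=P_a+P_h+P_s$, where $P_a$ is absolutely continuous, $P_h$ is carried
by countably many hyperplanes, and $P_s$ is singular and generic. By lemma
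\ref{stab} and part 3, $\Lambda^+(P_h)=\Lambda^+(P_s)=0$, and so
$\Lambda^\pm(P)=\Lambda^\pm(P_a)$. The densities treated in parts 1 and 2 are
dense among the non-negative functions in $L_1$, and both $\Lambda^\pm$ and
$\kappa$ are continuous in that norm. Hence
$\Lambda^\pm(P_a)^{d+1}=\kappa(P_a)=\kappa(P)$.
\end{proof}

\subsection{Theorem \ref{main} cannot be improved for singular distributions}
The condition $d\ge2$ is necessary. Parts 1 and 2 are valid for $d=1$, and give
$n\,c_n(K)^2\to1/\pi^2$ for the probability densities considered there. But on
the line all atomless distributions have the same widths, as one sees by using
the distribution function as a coordinate. So the limit is $1/\pi^2$ for the
Cantor distribution too.

For $d\ge2$, no rate better than $o(n^{-1/(2d)})$ holds for all singular
distributions. Let $P_0$ be Gaussian, so that $e_n(P_0)\ge2cn^{-1/d}$ for some
$c>0$. For each $n$ choose a finite subset of $S$ whose squared $n$-width under
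$P_0$ is at least $cn^{-1/d}$. Let $P_n$ be a finitely supported distribution
that gives the same mass as $P_0$ to each cell cut out by this subset. Then
$e_n(P_n)\ge cn^{-1/d}$. Given any positive sequence $\eta_n\to0$, choose
$n_1<n_2<\cdots$ with $\eta_{n_j}^2\le c2^{-j}$. The purely atomic distribution
$P:=\sum_{j\ge1}2^{-j}P_{n_j}$ has $c_n(K)\ge\eta_nn^{-1/(2d)}$ for every
$n=n_j$. The distributions $P_n$ also show that the convergence in theorem
\ref{main} is not uniform in $P$.

\section{Neural network applications}\label{appsec}
Theorem \ref{main} turns questions about the number of features into questions
about the functional $\kappa$. We give two examples.

\subsection{The hardest input distributions}
The standard Cauchy distribution on $\R^d$ has density
$2|\Sph^d|^{-1}(1+|x|^2)^{-(d+1)/2}$. A {\em Cauchy distribution} is its image
under an invertible affine map.

\begin{thm}
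For $d\ge2$ and every probability distribution $P$ on $\R^d$,
$$
\lim_{\ep\to0}\ep^{2d}\Nco(\ep,K)\le
\kappa_d:=\frac{|\Sph^{d-1}|^{d+1}}{2d\,(2\pi^2)^d\,|\Sph^d|^{d-1}},
$$
with equality if and only if $P$ is a Cauchy distribution.
\end{thm}
\begin{proof}
Christ (\cite{Christ}, theorems 1.1 and 1.2) proved that
$\|Rf\|_{d+1}/\|f\|_{(d+1)/d}$ attains its maximum exactly at the functions
$c(1+|\phi(x)|^2)^{-d/2}$, with $c\ne0$ and $\phi$ an invertible affine map.
Apply this to $f=\rho^\alpha$, noting that
$\|f\|_{(d+1)/d}=(\int\rho)^\alpha\le1$, with equality only when $P$ has no
singular part. The value of $\kappa_d$ follows because the Radon transform of
$(1+|x|^2)^{-d/2}$ is $\frac12|\Sph^{d-1}|(1+t^2)^{-1/2}$, and
$\int_\R(1+t^2)^{-(d+1)/2}dt=|\Sph^d|/|\Sph^{d-1}|$.
\end{proof}

For any non-degenerate Gaussian distribution, direct integration gives
$$
\kappa(P)=\frac{|\Sph^{d-1}|\,(1+1/d)^{(d^2-1)/2}}{d^{3/2}\,(2\pi^2)^d}.
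$$
In the plane, the constants for Cauchy inputs, Gaussian inputs and inputs
uniform on a disc are $1/(8\pi^2)$, $3\sqrt3/(16\pi^3)$ and $3/(4\pi^4)$
respectively.

\subsection{When is the node class a core?}
The node class $S$ is a convex $\ep$-core of $K$ precisely when the ratio
$\N(\ep,S)/\Nco(\ep,K)$ equals one. For generic $P$ and small $\ep$ this fails
for a simple reason, namely that $S$ is closed under complementation. Whether
it holds up to a constant factor is decided by theorem \ref{main}.

\begin{thm}
Let $d\ge2$, and suppose $P$ gives no mass to any hyperplane. As $\ep\to0$, the
ratio $\N(\ep,S)/\Nco(\ep,K)$
\begin{enumerate}
\item remains bounded if $P$ is not singular,
\item tends to infinity if $P$ is singular,
\item has lower limit at least $2$ in either case.
\end{enumerate}
\end{thm}
\begin{proof}
Work on $\Sph^d$, and for $g\in L_2(P)$ set
$\Gamma(g):=\int(2g(x)-1)\,x\,dP(x)\in\R^{d+1}$. This map has Lipschitz
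constant at most $2$. Since $P$ is generic, $w\mapsto s_w$ is continuous in
$L_2(P)$, $s_{-w}=1-s_w$ almost everywhere, and there is $c>0$ such that
$$
w\cdot\Gamma(s_w)=\int|w\cdot x|\,dP(x)\ge c\qquad\text{for all }w .
$$
So $w\mapsto\Gamma(s_w)/|\Gamma(s_w)|$ is homotopic to the identity of
$\Sph^d$, and is onto. An $\ep$-cover of $S$ therefore yields a cover of
$\Sph^d$ by as many caps of radius $O(\ep)$. This gives only
$\N(\ep,S)=\Omega(\ep^{-d})$, but for two elements $s,s'$ of $S$ we have the
stronger bound
$$
|\Gamma(s)-\Gamma(s')|\le2P\{s\ne s'\}=2\|s-s'\|^2 .
$$
So the caps can be taken of radius $O(\ep^2)$. Together with lemma \ref{net},
this shows that $\N(\ep,S)=\Theta(\ep^{-2d})$. The first two claims now follow
from theorem \ref{main}.

For the third, let $\phi_1,\dots,\phi_N$ be the centres of a smallest
$\ep$-cover of $S$, so that $|\Gamma(\phi_i)|\ge c-2\ep$. For a uniformly
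random unit vector $v$, the inequality $v\cdot\Gamma(\phi_i)\ge-2\ep$ has
probability $1/2+O(\ep)$. Fix $v$ for which it holds for at most
$(1/2+O(\ep))N$ centres. As $\Gamma(s_{-w})=-\Gamma(s_w)$, the balls about
these centres cover at least one of $s_w$ and $1-s_w$, for every $w$. With the
constant $1$, these centres span a space within $\ep$ of every element of $S$.
Now apply \eqref{bb}.
\end{proof}

Even when the ratio is bounded, it can be very large. Under the standard Cauchy
distribution $\|s_w-s_{w'}\|^2=\angle(w,w')/\pi$, so a volume comparison gives
$\N(\ep,S)\ge(4\pi\ep^2)^{-d}$. On the other hand, Stirling's formula gives
$\kappa_d^{1/d}=\Theta(d^{-1/2})$. So for small $\ep$ a cover of the node class
uses at least $(c\sqrt d)^d$ times as many features as necessary, where $c>0$
is an absolute constant.

\begin{thebibliography}{99}
\bibitem{Barron} A.~R. Barron. Universal approximation bounds for
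superpositions of a sigmoidal function. {\em IEEE Trans. Inform. Theory},
39:930--945, 1993.

\bibitem{Basri} R.~Basri, M.~Galun, A.~Geifman, D.~Jacobs, Y.~Kasten and
S.~Kritchman. Frequency bias in neural networks for input of non-uniform
density. arXiv:2003.04560, 2020.

\bibitem{BB} J.~Baxter and P.~Bartlett. A result relating convex $n$-widths to
covering numbers with some applications to neural networks. In {\em EuroCOLT},
1997. arXiv:2512.04912.

\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Asymptotic behavior of the
spectrum of pseudodifferential operators with anisotropically homogeneous
symbols. {\em Vestnik Leningrad. Univ.}, no.~13:13--21, 1977.

\bibitem{Christ} M.~Christ. Extremizers of a Radon transform inequality.
arXiv:1106.0719, 2011.

\bibitem{EW} W.~E and S.~Wojtowytsch. Kolmogorov width decay and poor
approximators in machine learning: shallow neural networks, random feature
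models and neural tangent kernels. arXiv:2005.10807, 2020.

\bibitem{ES} G.~Elekes and E.~Szab\'o. How to find groups? (And how to use them
in Erd\H os geometry?) {\em Combinatorica}, 32:537--571, 2012.

\bibitem{GL} S.~Graf and H.~Luschgy. {\em Foundations of Quantization for
Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the
Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. {\em J. Combin.
Theory Ser. A}, 69:217--232, 1995.

\bibitem{Host} B.~Host. Mixing of all orders and pairwise independent joinings
of systems with singular spectrum. {\em Israel J. Math.}, 76:289--298, 1991.

\bibitem{Ismagilov} R.~S. Ismagilov. On $n$-dimensional diameters of compacts
in a Hilbert space. {\em Funct. Anal. Appl.}, 2:125--132, 1968.

\bibitem{KS} V.~K\r{u}rkov\'a and M.~Sanguineti. Comparison of worst case
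errors in linear and neural network approximation. {\em IEEE Trans. Inform.
Theory}, 48:264--275, 2002.

\bibitem{OS} D.~M. Oberlin and E.~M. Stein. Mapping properties of the Radon
transform. {\em Indiana Univ. Math. J.}, 31:641--650, 1982.

\bibitem{Ponge} R.~Ponge. Connes' integration and Weyl's laws.
arXiv:2107.01242, 2021.

\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates,
metric entropy, and $n$-widths of shallow neural networks. {\em Found. Comput.
Math.}, 24:481--537, 2024. arXiv:2101.12365.
\end{thebibliography}
\end{document}
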